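# Short certificates for variational inequalities on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lipschitz field that need not be monotone, Mirror Prox returns a list of points such that every competitor is answered, up to $\varepsilon$, by some point of the list. On the simplex in $\mathbb R^n$ this list has $O(L\ln n/\varepsilon)$ points. We give a randomized method that shortens it by any factor $\rho$, using $e^{O(\rho^2)}$ evaluations of the field per point. In particular, a list of $O(L\sqrt{\ln n}/\varepsilon)$ points can be found in polynomial time. For lists of $m\lesssim(\ln n)^{1/(1+\alpha)}$ points and $n^{-1/20}\le\varepsilon/L\lesssim\ln^{-2}(2m)$, the exponent $\rho^2$ is proved optimal up to a factor $m^{\alpha}$, with $\alpha>0$ arbitrarily small. The method extends to inexact oracles and Hölder fields.

Equilibrium problems in economics, transport and game theory are routinely written as variational inequalities (VIs). If the field is not monotone, even an approximate solution can require exponentially many evaluations of the field [4, 5]. Methods designed for the monotone case still produce something meaningful, and their output is the subject of this note.

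Stonyakin, Gasnikov, Dvurechensky and Titov [1] gave an adaptive version of Nemirovski's Mirror Prox [3], which descends from Korpelevich's extragradient method [2]. Their main estimate does not use monotonicity. It bounds a maximum over competitors of a minimum over iterates, so the answer is a *list* of points. Such lists underlie the accuracy certificates of [6] and the expected VIs of [7]. The lower bounds quoted in [1] count evaluations of the field and say nothing about the length of the list. We ask: **how short can the list be made if more evaluations are allowed?**

For a single point, sampling gives quasi-polynomial algorithms for bimatrix games [8, 9] and for VIs with polynomial fields on polytopes [10]. For games this is nearly optimal under the exponential time hypothesis for PPAD [5]. For longer lists, the closest work concerns sparse equilibria of games [11–13], where multiplicative weights gives logarithmic sparsity. For general Lipschitz fields we know of no earlier polynomial method with a list sublogarithmic in $n$, and of no sharp trade-off. We obtain both (Algorithm 1, Theorems 2 and 3).

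Let $Q$ be the probability simplex in $\mathbb R^n$, $n\ge2$, with vertices $e_i$. We consider fields $g:Q\to\mathbb R^n$ with

$$\|g(x)-g(y)\|_\infty\le L\|x-y\|_1,\qquad \|g(x)\|_\infty\le L\qquad(x,y\in Q).\tag{1}$$

The second condition costs only a constant factor (Remark 2). Following [1], we measure a list by

$$\Delta(y^1,\dots,y^m)=\max_{x\in Q}\ \min_{1\le k\le m}\ \langle g(y^k),\,y^k-x\rangle .\tag{2}$$

For $m=1$, the inequality $\Delta\le\varepsilon$ defines a strong $\varepsilon$-solution. Let $V(x,y)=\sum_i x_i\ln(x_i/y_i)$ be the Bregman divergence of the entropy. With this divergence, Theorem 2 of [1] gives $\Delta\le\varepsilon$ for $m=\lceil 2L\ln n/\varepsilon\rceil$.

Given $\varepsilon\in(0,L]$ and the permitted length $m$, put

$$\rho=\max\Big\{1,\frac{L\ln n}{m\varepsilon}\Big\},\qquad \kappa=\frac{\rho\varepsilon}{L},\qquad s=\Big\lceil\frac{200\rho L}{\varepsilon}\Big\rceil .$$

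Start from $N=0$ and the uniform vector $x^0$.

> **Algorithm 1 (sampled proximal method).**
>
> 1. Draw independent indices $I_1,\dots,I_s$ from $x^N$. Put $y=\frac1s\sum_j e_{I_j}$ and evaluate $g(y)$.
> 2. Find $\eta\in[0,4\rho/L]$ that minimizes, to within $\kappa$, the convex function
> $$\varphi(y,\eta)=\ln\sum_i x^N_i\exp\big(\eta(\langle g(y),y-e_i\rangle-\varepsilon)\big).$$
> 3. If $\varphi(y,\eta)>-\kappa$, discard $y$ and return to item 1.
> 4. Otherwise set $y^{N+1}=y$, $\eta_{N+1}=\eta$,
> $$x^{N+1}=\arg\min_{x\in Q}\{\eta\langle g(y),x\rangle+V(x,x^N)\},$$
> and increase $N$ by one.
> 5. Stop if $N\kappa\ge\ln n$. Otherwise return to item 1.

**Theorem 1.** *When Algorithm 1 stops, $N\le m$ and*

$$\Delta(y^1,\dots,y^N)\le\max_{x\in Q}\frac{\sum_k\eta_k\langle g(y^k),y^k-x\rangle}{\sum_k\eta_k}\le\varepsilon .\tag{3}$$

*Proof.* Since $\kappa\ge(\ln n)/m$, we have $N\le m$. An accepted step has $\eta_k>0$, because $\varphi(y,0)=0$. Let $\varphi_k\le-\kappa$ be the value accepted at step $k$. Item 4 gives

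$$x_i^k=x_i^{k-1}\exp\big(\eta_k(\langle g(y^k),y^k-e_i\rangle-\varepsilon)-\varphi_k\big).$$

From $x^0_i=1/n$ and $x_i^N\le1$ we obtain, for every $i$,

$$\sum_k\eta_k\big(\langle g(y^k),y^k-e_i\rangle-\varepsilon\big)\le\ln n-N\kappa\le0 .$$

This is (3). ∎

It remains to bound the number of discarded trials. The parameter $\kappa$ enters twice. A trial needs about $\kappa L^2/\varepsilon^2$ indices, and steering one index towards a good distribution costs a factor $e^{O(\kappa)}$ in probability.

**Theorem 2.** *If (1) holds, the expected number of evaluations of $g$ in Algorithm 1 is at most $2m\exp(1005\rho^2)$.*

*Proof.* By scaling, let $L=1$. Then $s\ge200\rho^2/\kappa$ and $s\kappa\le201\rho^2$. Fix the current point $x=x^N$, which has positive coordinates. We show that a trial is accepted with probability at least $\frac12e^{-5s\kappa}$.

For $p\in Q$, let $\bar g(p)$ be the expectation of $g(y)$ when the $s$ indices are drawn from $p$. It is a polynomial in $p$. Let $p_\eta\in Q$ be proportional to $(x_ie^{-\eta\bar g_i(p)})_i$. The function $\eta\mapsto V(p_\eta,x)+\eta\varepsilon$ vanishes at zero and has derivative at least $\varepsilon$ on $[0,\infty)$. It therefore equals $4\kappa$ at a unique $\eta$, which depends continuously on $p$. Brouwer's theorem gives $p$ and $\eta$ with

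$$p_i\propto x_ie^{-\eta\bar g_i(p)},\qquad V(p,x)+\eta\varepsilon=4\kappa .\tag{4}$$

In particular $\eta\le4\rho$. The algorithm never computes this $p$.

For now, draw the indices from $p$. Put $\Lambda_i=\ln(p_i/x_i)$ and $\xi=g(y)-\bar g(p)$. Substituting (4) into $\varphi$ gives

$$\varphi(y,\eta)=-\eta\varepsilon-\langle\Lambda,y\rangle+\eta F+G,\tag{5}$$

where

$$F=\langle\xi,y-p\rangle,\qquad G=\ln\sum_ip_ie^{-\eta(\xi_i-\langle\xi,p\rangle)}\ge0 .$$

We estimate the three random terms in turn.

Changing one index changes each $\xi_i$ by at most $2/s$. The bounded differences inequality gives $\mathbb Ee^{t\xi_i}\le e^{t^2/(2s)}$, and hence $\mathbb E\xi_i^2\le1/s$. By Jensen's inequality, $\mathbb EG\le\eta^2/(2s)$.

For $F$ we use the second-moment argument for stable algorithms from [17]. Let $\mathbb E_j$ denote averaging over $I_j$ alone, and put

$$f_j=(\mathbb E_j\xi)_{I_j}-\langle\mathbb E_j\xi,p\rangle .$$

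Then $|F-\frac1s\sum_jf_j|\le4/s$, $\mathbb E_jf_j=0$ and $\mathbb Ef_j^2\le1/s$. For $l\ne j$, changing $I_l$ changes $f_j$ by at most $4/s$, so

$$\mathbb Ef_jf_l=\mathbb E(f_j-\mathbb E_lf_j)(f_l-\mathbb E_jf_l)\le16/s^2 .$$

Thus $\mathbb E|F|\le(4+\sqrt{17})/s\le9/s$, and

$$\mathbb E(\eta|F|+G)\le44\rho^2/s\le0.22\,\kappa .\tag{6}$$

Next, $\mathbb E\langle\Lambda,y\rangle=V(p,x)$ and $\Lambda_i\le2\eta$. For all real $t$ we have $t^2\le(2+t_+)(t-1+e^{-t})$. Since $\sum_ip_ie^{-\Lambda_i}=1$, it follows that

$$\operatorname{Var}\langle\Lambda,y\rangle\le\frac1s\sum_ip_i\Lambda_i^2\le\frac{(2+2\eta)V(p,x)}s\le\frac{40\rho\kappa}s\le\frac{\kappa^2}5 .\tag{7}$$

By (6) and (7), with probability at least $1/2$ both

$$\eta|F|+G\le\kappa\qquad\text{and}\qquad|\langle\Lambda,y\rangle-V(p,x)|\le\kappa .$$

On this event, (4) and (5) give $\varphi(y,\eta)\le-2\kappa$, so the trial is accepted. Also $\langle\Lambda,y\rangle\le5\kappa$ on this event. The probability of a sequence of indices under $x$ is $e^{-s\langle\Lambda,y\rangle}$ times its probability under $p$. Hence the event has probability at least $\frac12e^{-5s\kappa}$ under $x$. ∎

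**Remark 1.** A trial takes time polynomial in $n$ and $L/\varepsilon$. The choice $m=\lceil L\sqrt{\ln n}/\varepsilon\rceil$ therefore gives expected polynomial time. For $\rho=1$ we recover the order of Mirror Prox. For $m=1$ we find a strong $\varepsilon$-solution with $n^{O(L^2\ln n/\varepsilon^2)}$ evaluations, which has the form of the bound in [9]. The constants are crude, and the gain is asymptotic.

**Remark 2.** Suppose only the first condition in (1) holds. Evaluate $g$ at one point $y^0$, and add a common constant to all coordinates so that $\min_ig_i(y^0)=0$. Any coordinate with $g_i(y^0)>4L$ exceeds the minimizing one throughout $Q$ and can be deleted. On the remaining face, (1) holds with $6L$.

Consequently the result applies to any polytope with vertices $v_1,\dots,v_n$ and diameter $D$ in any norm. If $g$ is $L$-Lipschitz there, use the field $\hat g_i(y)=\langle g(\sum_jy_jv_j),v_i-v_1\rangle$ on $Q$. The resulting list has $O(LD^2\sqrt{\ln n}/\varepsilon)$ points.

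**Remark 3.** The sampling argument is a variant of those in [8, 9, 14]. Equation (4) is an implicit proximal step, as in [3, 15]. The line search on an exponential potential comes from boosting [16].

We now show that the square in the exponent is necessary.

**Theorem 3.** *For every $\alpha\in(0,1]$ there is $c>0$ with the following property. Let*

$$m^{1+\alpha}\le c\ln n,\qquad n^{-1/20}\le\frac\varepsilon L\le\frac c{\ln^2(2m)} .$$

*Suppose a randomized method makes at most $q\ge1$ evaluations and, for every field satisfying (1), returns with probability at least $1/2$ a list of at most $m$ points with $\Delta\le\varepsilon$. Then*

$$\ln q\ge c\,m^{-\alpha}\Big(\frac{L\ln n}{m\varepsilon}\Big)^2 .\tag{8}$$

*Proof.* Let $L=1$, and suppose (8) fails. Constants $C$ depend only on $\alpha$. We choose $c$ small at the end, which also makes $n$ large.

The field will reward coordinates that match a target word. The target depends on $y$ in a Lipschitz way, and $y$ itself matches it poorly. One competitor, however, can match the targets of all $m$ points. Steps 1–3 construct the choice of target.

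The *height* of a word over $\mathbb N_0=\{0,1,\dots\}$ is its largest entry. The height of a finitely supported vector indexed by words is the largest height in its support, and is $0$ for the zero vector.

*Step 1: avoiding a fixed part of the mass.* We construct an $\ell_1$-Lipschitz self-map $\psi$ of the finitely supported probability vectors on $\mathbb N_0$. It raises height by at most 2 and satisfies

$$|\operatorname{supp}\psi(p)|\le3,\qquad p(\operatorname{supp}\psi(p))\le\tfrac{15}{16}.\tag{9}$$

The construction adapts the path of [4]; compare [18].

Let $\gamma(t)$ be the piecewise linear path with $\gamma(i)=e_i$ for $i\in\mathbb N_0$ and $\gamma(t)=e_0$ for $t\le0$. Put $d=1-\max_i(p_i+p_{i+1})$, and let $i$ attain the maximum. If $d\le1/4$, put

$$t=\frac{\sum_jj\,(p_j-\frac14)_+}{\sum_j(p_j-\frac14)_+}.$$

Only $j=i,i+1$ contribute, so $t\in[i,i+1]$. The denominator is at least $1/4$. Define

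$$\psi(p)=\begin{cases}\gamma(t+2),&d\le1/16,\\ \gamma(t+6-64d),&1/16\le d\le1/8,\\ (2-8d)\gamma(t-2)+(8d-1)e_0,&1/8\le d\le1/4,\\ e_0,&d\ge1/4 .\end{cases}$$

In the first case, and in the third when $t>3$, the support misses $\{i,i+1\}$, so its mass is at most $d\le1/4$. Otherwise the support lies in two consecutive integers, and its mass is at most $1-d\le15/16$. This proves (9). The claim about height is immediate.

The function $d$ is 1-Lipschitz. If $\|p-p'\|_1<1/4$ and both vectors have $d\le1/4$, their maximizing pairs intersect. Only three consecutive indices then enter $t$ and $t'$, so $|t-t'|\le C\|p-p'\|_1$. The four formulas agree on their common boundaries, and $\|\psi(p)-e_0\|_1\le16(\frac14-d)_+$. Hence $\psi$ is Lipschitz.

*Step 2: avoiding almost all of the mass with few atoms.* Put $\vartheta=15/16$, $\beta=\vartheta^h$ and $A=2h+1$. Fix $h$ so large that

$$\ln A\le\frac\alpha2\ln\frac1{\beta A}.$$

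Then $\beta\le A^{-3}\le1/27$. Let $p\ge0$ be finitely supported on $\mathbb N_0^h$, with total mass at most 1. Write $p(u)$ for the mass of the words with prefix $u$.

Define functions $\chi_1,\dots,\chi_h:[0,1)\to\mathbb N_0$ successively. Given the first $j-1$, put

$$p^j_a=\vartheta^{1-j}\int_0^1p\big(\chi_1(\tau)\dots\chi_{j-1}(\tau)\,a\big)\,d\tau\qquad(a\in\mathbb N_0).$$

Complete $p^j$ to a probability vector by adding mass at $0$. Let $\chi_j$ be the quantile function of the image of this vector under $\psi$. By (9) and induction, $\int_0^1p(\chi_1\dots\chi_j)\,d\tau\le\vartheta^j$. In particular, the completion is always possible.

Let $\Psi(p)$ be the law of $(\chi_1(\tau),\dots,\chi_h(\tau))$ for uniform $\tau$. Each $\chi_j$ has at most two jumps, so

$$|\operatorname{supp}\Psi(p)|\le A,\qquad\langle\Psi(p),p\rangle\le\beta .\tag{10}$$

The map $\Psi$ raises height by at most 2.

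It is also $C$-Lipschitz in $\ell_1$. Indeed, the quantile functions of two laws with at most three atoms each differ on a set of measure at most six times their $\ell_1$ distance. Moreover, for two inputs $p,\tilde p$,

$$\|p^j-\tilde p^j\|_1\le\vartheta^{-h}\Big(\|p-\tilde p\|_1+2\sum_{l<j}\operatorname{meas}\{\chi_l\ne\tilde\chi_l\}\Big).$$

Induction on $j$ gives the claim.

*Step 3: avoiding many words at once.* Let $T$ be the least integer with $(\beta A)^T\le1/(2048m)$. Put $M=mA^T$ and $\ell=128M$. Then

$$M\le Cm^{1+\alpha/2},\qquad T+\ln\ell\le C\ln(2m),\qquad\beta^T\ell\le1/16 .$$

From now on a *word* consists of $T$ letters from $\mathbb N_0^h$. Let $z$ be a finitely supported vector indexed by words, with entries in $[0,1]$. Put

$$\omega_v=\frac{\ell^{\,\min\{1,(8z_v-1)_+\}}-1}{\ell},\qquad p^u_a=\frac{\omega(ua)}{\omega(u)+1},$$

where $\omega(u)$ is the total weight of the words with prefix $u$, and $a$ is a letter. Generate a random word by drawing, after the prefix $u$, the next letter from $\Psi(p^u)$. Let $\Pi(z)$ be its law.

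This law has at most $A^T$ atoms. It depends only on $(z-\frac18)_+$, and its height exceeds the height of that vector by at most 2.

Call $z$ *admissible* if at most $\ell$ entries exceed $1/8$. For admissible $z,z'$ we claim that

$$\langle\Pi(z),z\rangle\le\tfrac12,\qquad\|\Pi(z)-\Pi(z')\|_1\le C\ln^2(2m)\,\|z-z'\|_\infty .\tag{11}$$

By (10), the conditional expectation of $\omega(ua)$ given $u$ is at most $\beta(\omega(u)+1)$. The generated word $v$ therefore satisfies

$$\mathbb E\omega_v\le\beta^T\ell+\frac\beta{1-\beta}\le\frac18 .$$

If $z_v\ge1/4$ then $\omega_v\ge1/2$, so this happens with probability at most $1/4$. The first inequality in (11) follows.

For the second, differentiate along the segment from $z$ to $z'$, and put $r=\|z-z'\|_\infty$. At most $2\ell$ weights are nonzero on this segment, and each obeys $|\dot\omega_v|\le8r(\omega_v+1/\ell)\ln\ell$. Hence $\|\dot p^u\|_1\le32r\ln\ell$ for every prefix $u$. Coupling the two random words letter by letter gives $\|\Pi(z)-\Pi(z')\|_1\le CTr\ln\ell$, as required.

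*Step 4: two random matrices.* Put

$$n_1=\lfloor\sqrt n\rfloor,\qquad\sigma=5\varepsilon,\qquad\lambda=\frac{\ln n_1}{2M},\qquad B=\Big\lfloor\frac{\ln n_1}{250\,m\sigma^2}\Big\rfloor .$$

For small $c$ we have $\lambda\ge16$, $1\le B\le n_1/m$, and

$$\lambda B\ge C^{-1}m^{-\alpha/2}\Big(\frac{\ln n}{m\varepsilon}\Big)^2 .$$

Let $\mathcal W$ be the set of words of height at most $2q+2$. We have $hT\le Cm^{\alpha/2}$ and $m^{-\alpha}(\ln n/(m\varepsilon))^2\ge c^{-2}$. Since (8) fails, a small $c$ therefore ensures

$$\ln|\mathcal W|=hT\ln(2q+3)\le\lambda B/64 .\tag{12}$$

Let $U=(U_{av})$, with $a\le n_1$ and $v\in\mathcal W$, have independent entries equal to 1 with probability $e^{-\lambda}$ and to 0 otherwise. Independently, let $H=(H_{ba})$ be an $n_1\times n_1$ matrix of independent uniform signs.

For $w\in[0,1]$ we have $\mathbb Ee^{\lambda wU_{av}}\le e^w$. Thus, for distinct entries with weights $w_{av}\in[0,1]$ of total at most $W$,

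$$\Pr\Big(\sum w_{av}U_{av}\ge W/8\Big)\le e^{W-\lambda W/8}\le e^{-\lambda W/16}.\tag{13}$$

With probability at least $0.9$, the following three properties hold.

**(a)** $U^\top\mu$ is admissible whenever $0\le\mu_a\le1/B$ for all $a$ and $\sum_a\mu_a\le1$.

**(b)** For each $J\subset\mathcal W$ with $|J|\le M$, there is a probability vector $x'$ with $(U^\top x')_v=1$ on $J$ and $\|Hx'\|_\infty\le\sigma/2$.

**(c)** For each set $I$ of $mB$ columns of $H$, there is a probability vector $x''$ with $(H^\top x'')_a\ge4\sigma$ on $I$ and $(H^\top x'')_a\ge-\sigma/2$ elsewhere.

If (a) fails, some $B\times\ell$ submatrix of $U$ contains at least $B\ell/8$ ones. Since $\ln n_1=\lambda\ell/64$, inequalities (12) and (13) bound the probability of this by

$$n_1^B|\mathcal W|^\ell e^{-\lambda B\ell/16}\le e^{-\lambda B\ell/32}.$$

For (b), take $x'$ uniform on the rows of $U$ that equal 1 throughout $J$. A row qualifies with probability at least $e^{-\lambda M}=n_1^{-1/2}$.

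For (c), take $x''$ uniform on the rows $b$ with $\sum_{a\in I}H_{ba}\ge5\sigma mB$. We use the reverse Chernoff bound [19]: a sum of $k$ uniform signs is at least $\theta k$ with probability at least $e^{-9\theta^2k/2}$, provided $\theta\le1/2$ and $\theta^2k\ge6$. So a row again qualifies with probability at least $n_1^{-1/2}$. In a qualifying row, the entries in $I$ have conditional mean at least $5\sigma$, by symmetry. The others have conditional mean zero.

In both cases at least $\sqrt{n_1}/2$ rows qualify, except with probability $e^{-\sqrt{n_1}/8}$. By Hoeffding's inequality, each required average is then within $\sigma/2$ of its conditional mean, except with probability $2e^{-\sigma^2\sqrt{n_1}/16}$. There are at most $\exp(C\sigma^{-2}\ln^2n)$ choices of a set and an average. Since $\sigma\ge n^{-1/20}$, the union bound proves (b) and (c).

*Step 5: the field.* Index coordinates by pairs $(a,b)$ with $a,b\le n_1$. If $n>n_1^2$, duplicate some coordinates. For $y\in Q$, let $\mu$ and $\mu'$ be its marginals in $a$ and $b$. Put

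$$\mu^\flat_a=\min\{\mu_a,1/B\},\qquad z(y)=U^\top\mu^\flat .$$

For $0\le j\le q$, let $z^j(y)$ be obtained from $z(y)$ by setting to zero the entries at words of height above $2j$. Define

$$g^j_{ab}(y)=-\sigma\big(U\,\Pi(z^j(y))\big)_a-\tfrac14\big((H\mu)_b-(H^\top\mu')_a\big),\qquad g=g^q .$$

The second term is a zero-sum game that punishes concentration, a device going back to [8] and used in [5].

Assume (a)–(c). By (11), the Lipschitz constant of $g$ is at most $\frac12+C\sigma\ln^2(2m)\le1$. Also $\|g\|_\infty\le\frac12+\sigma\le1$. Thus (1) holds.

Call $y$ *ordinary* if $z_v(y)\le1/8$ for all $v\in\mathcal W$ of height above $2q$. In that case $\Pi(z^q(y))=\Pi(z(y))$.

Take any list of at most $m$ ordinary points. Let $J$ be the union of the supports of their vectors $\Pi(z(y))$, so $|J|\le M$. Let $I$ be a set of size $mB$ containing every $a$ for which some point of the list has $\mu_a>1/B$. Put $x=x'\otimes x''$, with $x'$ and $x''$ from (b) and (c).

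Let $y$ be a point of the list. The terms containing $H$ cancel in $\langle g(y),y\rangle$, so (11) gives

$$\langle g(y),y\rangle\ge-\sigma\big(\tfrac12+\|\mu-\mu^\flat\|_1\big)\ge-\tfrac\sigma2-\sigma\mu(I).$$

By (b) and (c),

$$-\langle g(y),x\rangle\ge\sigma+\tfrac14\big(4\sigma\mu(I)-\tfrac\sigma2-\tfrac\sigma2\big)=\tfrac{3\sigma}4+\sigma\mu(I).$$

Adding the two inequalities yields $\Delta\ge\sigma/4>\varepsilon$.

*Step 6: the method finds only ordinary points.* We use the usual hidden-chain argument (see, e.g., [20]). Fix the random bits of the method, and consider an auxiliary run in which query $j$ is answered by $g^{j-1}$.

The field $g^j$ uses only $H$ and the columns of $U$ of height at most $2j+2$. Hence query $j$ is independent of the columns of height above $2j-2$. Likewise, the output is independent of the columns of height above $2q$.

Apply (13) with weights $B\mu^\flat_a$ to each query or output point and each such column. All the corresponding entries $z_v$ are at most $1/8$, except with probability

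$$(q+m)|\mathcal W|e^{-\lambda B/16}\le2e^{-\lambda B/32}\le0.1 .$$

Here we used (12), $q\le|\mathcal W|$ and $m\le\beta^{-T}\le|\mathcal W|$.

Outside this exceptional event, $g$ agrees with $g^{j-1}$ at query $j$. The true and auxiliary runs then coincide, and all output points are ordinary. Conditional on (a)–(c), the method therefore succeeds with probability at most $1/9$. For some field satisfying (1), its success probability is below $1/2$, a contradiction. ∎

**Remark 4.** For $m=1$, Theorems 2 and 3 show that a strong $\varepsilon$-solution takes $n^{\Theta(L^2\ln n/\varepsilon^2)}$ evaluations when $n^{-1/20}\le\varepsilon/L\le c$.

They also locate the limit of polynomial methods. Suppose $(\ln n)^{-1/2}\le\varepsilon/L\le(\ln\ln n)^{-3}$. For fixed small $\alpha$, take $m=\lfloor(L/\varepsilon)(\ln n)^{1/2-2\alpha}\rfloor$. Then (8) gives $\ln q\ge c(\ln n)^{1+3\alpha}$ for large $n$. In this range, the shortest list obtainable with polynomially many evaluations has length

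$$\frac L\varepsilon\,(\ln n)^{1/2+o(1)} .$$

**Remark 5.** Theorem 2 holds for every $m$ and every $\varepsilon\le L$. Theorem 3 does not cover growing $m$ at fixed $\varepsilon/L$, or lists longer than $\ln n$. We leave optimality in these two ranges open, as well as the removal of the factor $m^{-\alpha}$.

Finally, we treat an oracle with an uncontrolled error, as is done in [1]. Suppose each call returns a vector $\tilde g(y)$ with $\|\tilde g(y)-g(y)\|_\infty\le\delta$, possibly chosen by an adversary. Run Algorithm 1 with $\tilde g$ in place of $g$. Replace $\varepsilon$ by $\varepsilon+2\delta$ in the definition of $\varphi$, keeping $\rho$, $\kappa$ and $s$ unchanged.

**Theorem 4.** *If $g$ satisfies (1), the modified method makes at most $2m\exp(1005\rho^2)$ calls in expectation. It returns at most $m$ points with $\Delta\le\varepsilon+2\delta$ for the observed values and $\Delta\le\varepsilon+4\delta$ for $g$.*

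*Proof.* The error changes each $\langle g(y),y-e_i\rangle$ by at most $2\delta$. So, for the same $x^N$, the modified $\varphi$ does not exceed the original one, and the acceptance probability from Theorem 2 still applies. The proof of Theorem 1 gives the bound for the observed values. Passing back to $g$ adds at most $2\delta$. ∎

**Example.** Let $\|g\|_\infty\le L_\nu$ and $\|g(x)-g(y)\|_\infty\le L_\nu\|x-y\|_1^\nu$, where $0<\nu\le1$ and $\varepsilon\le L_\nu$. Put $L=\varepsilon(L_\nu/\varepsilon)^{1/\nu}$. The field with coordinates $\min_{x\in Q}\{g_i(x)+L\|x-y\|_1\}$ satisfies (1) and differs from $g$ by at most $\varepsilon$. Thus $g$ is an inexact oracle for it, with $\delta=\varepsilon$. Theorem 4 gives, in expected polynomial time for fixed $\nu$, a list of $O((L_\nu/\varepsilon)^{1/\nu}\sqrt{\ln n})$ points with $\Delta\le3\varepsilon$ for $g$. For large $n$ this is shorter than the list of $O((L_\nu/\varepsilon)^{2/(1+\nu)}\ln n)$ points given by [1].
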